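**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# Trust-Region and Regularized Newton Methods Can Converge Sublinearly on Convex Polynomials

**Abstract**—Convexity and analyticity do not ensure linear convergence of the standard safeguarded Newton methods at a minimizer with a singular Hessian. The methods considered minimize a Taylor model of any fixed order $p\ge2$ over a Euclidean ball or with a Euclidean penalty, accept only descent steps, and adjust the radius or the weight by bounded factors according to the ratio test. For any values of their parameters and any positive integer $l$, a strictly convex polynomial of two variables is constructed on which the error in argument after $k$ iterations has exact order $k^{-1/(2l)}$. This happens for every starting point in a prescribed annulus around the minimizer and a prescribed range of sufficiently large initial radii. For a convex analytic function with a unique minimizer, the trust-region Newton method with a sufficient decrease test is proved to converge linearly if the function has the same order of vanishing in all directions of the kernel of the Hessian. A rank-one update of the shape of the trust region gives linear convergence without this condition.

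We consider the minimization of a smooth convex function $f$ on $\mathbb R^n$ with a unique minimizer $x^*$, at which the Hessian may be singular. We take $x^*=0$ and $f(x^*)=0$. Norms are Euclidean, and linear convergence means that $\|x_k-x^*\|\le C\lambda^k$ for some $\lambda<1$.

At a singular solution, Newton's method converges linearly under regularity conditions and from suitable starting points [2], and it can behave erratically otherwise [3]. Denisov, Evtushenko, and Tret'yakov [1] asserted that these conditions are unnecessary for a convex function with jointly bounded derivatives of all orders. Example 1 below shows that this assertion is incorrect. What goes wrong there is an overlong step, which trust regions [4] and regularization [5–7] are designed to prevent. The substantive question is therefore whether the safeguarded methods converge linearly on convex analytic functions.

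Linear or faster rates for Newton-type methods are known under Hessian stability [8], for quartic polynomials with a specially chosen regularizer [9], and when the order of growth of $f$ is sufficiently low [10, 11]. In general, only upper bounds of power type are available [11, 12]. Counterexamples such as those in [13, 14] are built by interpolation and do not address a fixed analytic function.

In this paper, the question is answered in the negative for all the methods in Definition 1, including those that use higher derivatives (Theorem 1). For the trust-region Newton method with sufficient decrease, we show that slow convergence requires two different orders of vanishing in the kernel of the Hessian (Theorem 2). Finally, we modify this method so that it has the rate sought in [1] on every convex analytic function with a unique minimizer (Theorem 3).

**Example 1.** Let $f(u,v)=u^2\chi(v)+v^4$, where $\chi(v)=1+v+v^2+v^3$. Then
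$$f_{uu}=2\chi(v),\qquad \det f''=8v^2\bigl[3\chi(v)-u^2(3+4v+3v^2)\bigr].$$
Hence $f$ is convex in a small disc around its isolated minimizer $0$. It extends from this disc to a convex function on the plane, so the assumptions of [1] hold. However, for $u\ne0$, the gradient $f'(u,0)=(2u,u^2)$ is not in the image of $f''(u,0)$, which is spanned by $(1,u)$. Consequently, for every small fixed $u\ne0$, the length of the Newton step at $(u,v)$ tends to infinity as $v\to0$. This contradicts Corollary 4 and the contraction estimate in Remark 3 of [1].

We now describe the safeguarded methods. Fix an integer $p\ge2$ and an exponent $q$ with $p<q\le\infty$; the case $p=q=2$ is also allowed. Let $T(x,s)$ be the Taylor polynomial of degree $p$ of $f(x+s)$. Given $x_k\neq x^*$ and $\Delta_k>0$, the trial step is any
$$s_k\in\operatorname*{Arg\,min}_s\bigl\{T(x_k,s)+(\|s\|/\Delta_k)^q\bigr\},\tag{1}$$
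where, for $q=\infty$, the penalty stands for the constraint $\|s\|\le\Delta_k$. The predicted decrease and the ratio are
$$d_k=f(x_k)-T(x_k,s_k)>0,\qquad \rho_k=\frac{f(x_k)-f(x_k+s_k)}{d_k}.$$
A process that reaches $x^*$ stays there.

**Definition 1.** Let $0<\eta<1<\gamma_0\le\gamma$. A process $(x_k,\Delta_k)$ is called *admissible* if the following conditions hold at every iteration.

(A) Either the step is accepted, $x_{k+1}=x_k+s_k$, and $\rho_k\ge0$; or it is rejected, $x_{k+1}=x_k$, and $\Delta_{k+1}\le\Delta_k/\gamma_0$.

(B) $\Delta_k/\gamma\le\Delta_{k+1}\le\gamma\Delta_k$.

(C) If $\rho_k\ge\eta$, then the step is accepted, and $\Delta_{k+1}\ge\Delta_k$ for $q=\infty$, while $\Delta_{k+1}\ge\gamma_0\Delta_k$ for $q<\infty$.

Within these limits, the choices may be random and may use the whole history or complete knowledge of $f$. The case $p=2$, $q=\infty$ is the classical trust-region Newton method [4]. The cases $p=2$, $q=2,3$ are adaptive Levenberg–Marquardt and cubic regularization [6], and $q=p+1$ gives adaptive tensor methods [7]. No positive lower bound is imposed on the weight $\Delta_k^{-q}$, since such a bound already causes slow convergence for a high even power of one variable.

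The construction starts from a sloping valley whose cross-section is a parabola, except for a short linear piece at the vertex. A step from the parabolic part lands on the linear piece. There the model does not detect the walls, so the next step climbs a wall to a height quadratic in its length. This keeps the radius bounded.

Put
$$\kappa=1-\eta,\qquad \Gamma=2\gamma^2,\qquad J=[\kappa/\Gamma,\,3\Gamma^2],\qquad R=6\Gamma^2.$$
For small $\beta>0$, let $\varphi$ be a smooth convex function with
$$\varphi(0)=0,\qquad \varphi'(w)=\beta\ \ (|w|\le\beta^2),\qquad \varphi'(w)=w/\beta^2\ \ (|w|\ge2\beta^2).$$
Then
$$|\varphi(w)-w^2/(2\beta^2)|\le8\beta^2,\qquad w\in\mathbb R.\tag{2}$$
For $\sigma=(\sigma_1,\sigma_2)$, define
$$F_w(\sigma)=\varphi(w+\sigma_1)-\varphi(w)+\sigma_2,\qquad I_1=\Bigl[-\frac{\beta^2}2,\frac{\beta^2}2\Bigr],\qquad I_2=\Bigl[-4\beta,-\frac{\kappa\beta}{2\Gamma}\Bigr].$$

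Let $G$ be a function on $\mathbb R^2$ that is smooth near $0$, with $G(0)=0$ and Taylor polynomial $T_G$ of degree $p$. A *$t$-step* of $G$ is a global minimizer $\sigma$ of $T_G(\sigma)+\|\sigma\|^q/(qt^{q-1})$ or, if $q=\infty$, of $T_G$ over $\|\sigma\|\le t$. Its ratio is $\rho=G(\sigma)/T_G(\sigma)$. We say that $G$ is *$\delta$-close* to $F_w$ if their partial derivatives of orders up to $p$ at $0$, and their values on the disc $\|\sigma\|\le R$, differ by at most $\delta$.

The following *continuity property* will be used several times. Suppose that Taylor polynomials $T_i$ converge to a convex polynomial $T$ and $t_i\to t>0$. The corresponding steps are bounded, because $T_i(\sigma)\ge-C\|\sigma\|-o(1)(1+\|\sigma\|^p)$ and $q\ge p$. Each of their limit points is a $t$-step for $T$. Thus, for a compact family of convex models with nonzero gradients, strict inequalities for the steps and ratios survive small perturbations of the models and function values.

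**Lemma 1.** *There exist $\beta\in(0,1/4)$ and $\delta>0$ such that $I_1\cap I_2=\varnothing$ and the following holds. If $w\in I_1\cup I_2$, $t\in J$, and $G$ is $\delta$-close to $F_w$, then every $t$-step of $G$ satisfies*
$$\|\sigma\|<2t,\qquad \sigma_2<-t/2,\tag{3}$$
$$|w+\sigma_1+\beta t|<\beta t/8,\qquad |\rho-1+t/2|<\kappa/2\qquad\text{for } w\in I_1,\tag{4}$$
$$|w+\sigma_1|<\beta^2/4,\qquad \rho>\eta\qquad\text{for } w\in I_2.\tag{5}$$
*In particular, for $w\in I_1$, we have $\rho>\eta$ if $t\le\kappa$ and $\rho<0$ if $t\ge3$.*

**Proof.** First let $G=F_w$. The estimates below hold as $\beta\to0$, uniformly in $w$ and $t$. The model is
$$T_G=\beta\sigma_1+\sigma_2\quad(w\in I_1),\qquad T_G=\frac{(w+\sigma_1)^2-w^2}{2\beta^2}+\sigma_2\quad(w\in I_2).$$
The optimality condition is $T_G'(\sigma)+\mu\sigma=0$, where $\mu=\|\sigma\|^{q-2}t^{1-q}$ for $q<\infty$ and $\mu\ge0$ is a Lagrange multiplier for $q=\infty$. Its second component is $\mu\sigma_2=-1$. For every $q$, this gives $\mu>0$ and $0<-\sigma_2\le t\le\|\sigma\|$. The first component gives
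$$\sigma_1=\beta\sigma_2\quad(w\in I_1),\qquad \sigma_1=-\frac w{1+\mu\beta^2}\quad(w\in I_2).$$
In both cases $\sigma_1=O(\beta)$. Therefore, $\sigma_2=-t+O(\beta^2)$ and $\mu=O(1)$, which proves (3).

If $w\in I_1$, then $w+\sigma_1=-\beta t+O(\beta^2)$. By (2), $G(\sigma)=t^2/2-t+O(\beta)$, while $T_G(\sigma)=-t+O(\beta^2)$. This proves (4).

If $w\in I_2$, then $w+\sigma_1=O(\beta^3)$ and $T_G(\sigma)\le-t/2$. By (2), $G(\sigma)-T_G(\sigma)=O(\beta^2)$. This proves (5).

Fix a sufficiently small $\beta$. The continuity property then provides $\delta$. ∎

Next we place copies of this valley at all scales near the minimizer of one convex polynomial. For integers $j,K$, a function $g$, and a point $x=(wv^j,v)$ with $v>0$, write
$$g^x(\sigma)=v^{-K}\bigl(g(x+v^j\sigma)-g(x)\bigr).$$

**Lemma 2.** *For every odd $j\ge3$, there exist even integers $2N>K>M$ and a polynomial $f_0$ with $f_0(0)=0$, $f_0'(0)=0$, and $f_0''(x)\succeq\|x\|^{2N-2}I$ on $\mathbb R^2$ that have the following property. For $x=(wv^j,v)$ with $|w|\le1$ and sufficiently small $v>0$, the function $f_0^x$ is $\delta/3$-close to $F_w$, and $f_0(x)=v^M/M+O(v^K)$.*

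**Proof.** There is a polynomial $\psi(w)=\sum_{i=0}^Da_iw^i$ of even degree $D\ge6$ such that
$$\|\psi-\varphi\|_{C^p[-R-1,R+1]}<\delta/8,\qquad \psi''>0\text{ on }\mathbb R,\qquad a_D>0,\quad a_{D-1}=0,\quad a_{D-2}>0.$$
Indeed, for small $\zeta>0$, approximate $(\varphi''+\zeta)^{1/2}$ in $C^p$ by a polynomial, square it, add $\zeta$, and integrate twice with the initial data of $\varphi$. Then add a small positive multiple of $w^{D-2}+w^D$, where the even number $D-2$ exceeds the degree obtained so far.

Set $K=jD$ and $M=K-j+1$. Both numbers are even. Consider the polynomial
$$h(u,v)=\frac{v^M}M+\sum_{i=0}^Da_iu^iv^{j(D-i)}=\frac{v^M}M+v^K\psi(u/v^j).\tag{6}$$
For $v\ne0$ and $w=u/v^j$,
$$h_{uu}=v^{K-2j}\psi''(w)>0,\qquad h_{uv}=v^{K-j-1}\psi_1(w),\qquad h_{vv}=(M-1)v^{M-2}+v^{K-2}\psi_2(w).$$
Since $a_{D-1}=0$, the polynomial $\psi_1$ has degree at most $D-3$. The polynomial $\psi_2$ has even degree $D-2$ and leading coefficient $2j(2j-1)a_{D-2}>0$. Hence $\psi_2-\psi_1^2/\psi''\ge-C$ on $\mathbb R$, and
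$$h_{vv}-h_{uv}^2/h_{uu}\ge(M-1)v^{M-2}-Cv^{K-2}>0$$
for small $|v|>0$. Thus $h$ is convex in a strip around the line $v=0$.

Take $2N>K$. Outside this strip, $\|h''(x)\|\le C\|x\|^{2N-2}$. Therefore, $f_0=h+C'\|x\|^{2N}$ satisfies the required Hessian bound when $C'$ is large.

Finally, with $\lambda=1+v^{j-1}\sigma_2$,
$$h^x(\sigma)=\frac{\lambda^M-1}{Mv^{j-1}}+\lambda^K\psi\Bigl(\frac{w+\sigma_1}{\lambda^j}\Bigr)-\psi(w).$$
As $v\to0$, this tends to $\sigma_2+\psi(w+\sigma_1)-\psi(w)$ in $C^p$ on the disc $\|\sigma\|\le R$, uniformly in $|w|\le1$. The term $C'\|x\|^{2N}$ contributes $O(v^{2N-K})$ to $f_0^x$ and its derivatives. The formula for $f_0(x)$ follows from (6). ∎

The next lemma lets us change the function away from its minimizer and still obtain a convex polynomial.

**Lemma 3.** *Let $g=\max\{f_0,f_1,f_2\}$, where $f_1,f_2$ are convex polynomials that are negative at $0$. Let $V$ be the open set where only one of the three functions attains the maximum. Put $e=(g-f_0)/\|x\|^{2N}$, with $e=0$ near $0$. Then there are polynomials $e_i$ such that each $g_i=f_0+\|x\|^{2N}e_i$ has a positive definite Hessian for $x\ne0$, and $e_i\to e$ uniformly on compact sets and in $C^p$ on compact subsets of $V$.*

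**Proof.** Convolve the maximum of three numbers with a smooth even probability density of small support. The result is convex and nondecreasing in each argument, and it equals the maximum outside a small neighborhood of the set of ties. Substitute $f_0,f_1,f_2$ into it and add $\|x\|^{2N}/i$. Letting the support shrink as $i\to\infty$, we obtain functions $f_0+\|x\|^{2N}\tilde e_i$ with Hessians $\succeq i^{-1}\|x\|^{2N-2}I$. The functions $\tilde e_i$ are smooth and converge to $e$ in the stated sense.

Replace $\tilde e_i$ by a polynomial close to it in $C^p$ on the disc $\|x\|\le i+2$. This changes the Hessian there by an arbitrarily small multiple of $\|x\|^{2N-2}$, so positive definiteness for $x\ne0$ is preserved in this disc.

Finally, add $(\|x\|/(i+1))^{2N'}$ to the function. As $N'\to\infty$, this term divided by $\|x\|^{2N}$ tends to zero in $C^p$ on $\|x\|\le i$, while its Hessian dominates that of any fixed polynomial on $\|x\|\ge i+2$. ∎

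**Theorem 1.** *Fix $p,q,\eta,\gamma_0,\gamma$ as above, a positive integer $l$, and $\varepsilon\in(0,1/2]$. There exist a convex polynomial $f$ of two variables, with minimizer $x^*=0$ and $f''(x)\succ0$ for $x\ne0$, and constants $C,\alpha>0$ such that every admissible process with*
$$\varepsilon\le\|x_0\|\le1,\qquad 2\le\Delta_0\le1/\varepsilon$$
*satisfies, for all $k\ge1$,*
$$C^{-1}k^{-1/(2l)}\le\|x_k-x^*\|\le Ck^{-1/(2l)},\qquad C^{-1}k^{-\alpha}\le f(x_k)-f(x^*)\le Ck^{-\alpha}.\tag{7}$$
*The same rates, with $C$ depending on the initial data, also occur for an open set of pairs $(x_0,\Delta_0)$ that includes starting points arbitrarily close to $x^*$.*

**Proof.** Apply Lemma 2 with $j=2l+1$. We seek $f$ in the form $\Lambda g_i$, where $\Lambda>0$ and $g_i$ is given by Lemma 3. At $x=(wv^j,v)$, the substitution $s=v^j\sigma$ turns a solution of (1) into a $t$-step of $g_i^x$ with the same ratio, where
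$$t=\bigl(\Lambda\Delta^qv^{K-jq}/q\bigr)^{1/(q-1)}\quad(q<\infty),\qquad t=\Delta v^{-j}\quad(q=\infty).\tag{8}$$

We first choose the constants. Let $r=\kappa\varepsilon/4$ and $\bar x=(0,\bar v)$. Take $\bar v\in(0,r)$ so small that the following hold for $0<v\le2\bar v$ and $|w|\le1$:

(i) the closeness assertion of Lemma 2 is valid, and $Rv^{j-1}\le1/4$;

(ii) the disc of radius $Rv^j$ centered at $(wv^j,v)$ lies within distance $r/2$ of $\bar x$;

(iii) decreasing $v$ by at most $Rv^j$ multiplies $v^{-j}$ by at most $9/8$ and, for $q<\infty$, multiplies or divides $t$ in (8) by at most $\min\{2,\gamma_0\}$.

These conditions do not involve $\Lambda$. Choose $\Lambda$ so that $t\ge1$ whenever $\Delta\ge2$ and $\bar v/2\le v\le2\bar v$; for $q=\infty$, this is automatic. Let $\bar t\ge3$ be an upper bound for $t$ for these $v$ and $\Delta\le\gamma/\varepsilon$. Define
$$f_1(x)=f_0(\bar x)+(f_0'(\bar x),x-\bar x)+\nu,\qquad f_2(x)=A\bigl(\|x-\bar x\|^2-r^2\bigr),\qquad g=\max\{f_0,f_1,f_2\},$$
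where $\nu,A>0$. Also put
$$\theta=\frac\kappa{4\Gamma}\Bigl(\frac{\bar v}2\Bigr)^j,\qquad \Omega=\{(wv^j,v):\ w\in I_1\cup I_2,\ 0<v\le\bar v-\theta\}.$$
By strict convexity, the set $Z=\{f_0\le f_1\}$ shrinks to $\bar x$ as $\nu\to0$. Fix $\nu<(\bar v/2)^K\delta/3$ so that $Z$ lies in the disc $\|x-\bar x\|<\theta$. Then $f_1$ and $f_2$ are negative at $0$.

On the discs in (ii), we have $f_2<0$ and $0\le g-f_0\le\nu$, with $g=f_0$ outside $Z$. By (i), such a disc meets $Z$ only if $v\ge\bar v/2$. Hence $g^x$ is $2\delta/3$-close to $F_w$ for all $x\in\Omega$.

The same is true for $x$ in a sufficiently small closed disc $U\subset\{f_0<f_1\}$ centered at $\bar x$, on which $w\in I_1$. Indeed, for such $x$, both $g^x$ and $F_w$ are linear near $0$, and $g'(\bar x)=f_0'(\bar x)$. The disc $U$ does not depend on $A$.

The compact set $U\cup\overline\Omega$ is contained in the set $V$ of Lemma 3. Since $g_i-g=\|x\|^{2N}(e_i-e)$ and $2N>K$, it follows that, for any fixed $A$ and all large $i$,
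$$g_i^x\text{ is }\delta\text{-close to }F_w\text{ for every }x\in U\cup\Omega.\tag{9}$$

Now consider the first iteration for $\Lambda g$. For large $A$, the function $f_2$ is the only one attaining the maximum on the annulus $\varepsilon\le\|x\|\le1$. We have $\varepsilon/2\le\|x_0-\bar x\|<2\le\Delta_0$. Comparison with the step $\bar x-x_0$ in (1) gives $\Lambda A\|x_0+s_0-\bar x\|^2\le1$. Thus, uniformly in the initial data, as $A\to\infty$,
$$x_0+s_0\to\bar x,\qquad \rho_0\to1-\frac{r^2}{\|x_0-\bar x\|^2}\ge1-\frac{\kappa^2}4>\eta.$$
Fix $A$ so that
$$x_0+s_0\in\operatorname{int}U,\qquad\rho_0>\eta.\tag{10}$$

At $x\in U$, the model of $g$ is linear. Its $t$-steps therefore lie on one ray, and their length increases with $t$. By Lemma 1, the step with $t=3$ strictly increases $g$. By convexity, so do all longer steps. Hence
$$\rho<0\qquad\text{for }x\in U,\quad 3\le t\le\bar t.\tag{11}$$
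By the continuity property, (10) and (11) remain valid for $\Lambda g_i$ when $i$ is large. Fix $i$ for which (9)–(11) hold, and set $f=\Lambda g_i$. This polynomial is strictly convex, with $f(0)=0$ and $f'(0)=0$.

Call a state *trapped* if $x\in U\cup\Omega$, $t\in J$, and, in addition, $t\le3\Gamma$ when $w\in I_2$. By (10), (B), and (C), we have $x_1\in U$ and $1\le t_1\le\bar t$. As long as $t_k>3\Gamma^2$, the step is rejected by (11), and $t_k/\Gamma\le t_{k+1}\le t_k/\gamma_0$. The process is therefore trapped after a bounded number of iterations.

We show that it remains trapped. By (9), Lemma 1 applies in every trapped state. Conditions (B), (C), and (iii), together with (3), give
$$t_k/\Gamma\le t_{k+1}\le\Gamma t_k,\qquad\text{and}\qquad t_{k+1}\ge t_k\ \text{ if }\rho_k\ge\eta.\tag{12}$$
By Lemma 1, $\rho_k<\eta$ is possible only if $t_k>\kappa$. Thus $t_{k+1}\ge\kappa/\Gamma$ in all cases. After an accepted step,
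$$v_{k+1}=v_k+v_k^j\sigma_2,\qquad w_{k+1}=(w_k+\sigma_1)(v_k/v_{k+1})^j,\qquad 1\le(v_k/v_{k+1})^j\le9/8.\tag{13}$$
Moreover, $0<v_{k+1}\le\bar v-\theta$. Indeed, $v$ decreases and stays positive by (3) and (i), and a step from $U$ decreases it by at least $2\theta$. There are three cases.

If $w_k\in I_1$ and the step is rejected, then $x$ is unchanged and $t$ decreases.

If $w_k\in I_1$ and the step is accepted, then $t_k<3$, so $t_{k+1}\le3\Gamma$. By (4) and (13), $\frac78\beta t_k\le-w_{k+1}\le\frac{81}{64}\beta t_k$. Hence $w_{k+1}\in I_2$.

If $w_k\in I_2$, then the step is accepted by (5) and (C). By (5), (12), and (13), $w_{k+1}\in I_1$ and $t_{k+1}\le3\Gamma^2$.

In each case, the new state is trapped.

The number of consecutive rejections is bounded, since each divides $t$ by at least $\gamma_0$ and $t$ stays in $J$. By (3) and (13), each accepted step increases $v^{1-j}$ by an amount lying between two positive constants. Hence $v_k\asymp k^{-1/(j-1)}$. On $U\cup\Omega$, we have $\|x\|\asymp v$ and, by Lemma 2 and the positivity of $f$ away from $0$, also $f(x)\asymp v^M$. This proves (7) with $\alpha=M/(2l)$. The last assertion follows by starting in the interior of the set of trapped states. ∎

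**Remark 1.** The polynomial depends on the constants of the method, but not on the choices made within Definition 1. We do not estimate its degree or optimize $\alpha$.

We turn to positive results. Call a convex function $f\in C^\infty(\mathbb R^n)$ with minimizer $0$ a function of *finite type* if, for every $h\ne0$, the function $t\mapsto f(th)$ has a zero of finite order $m(h)$ at $t=0$. This holds whenever $f$ is analytic near an isolated minimizer, and hence under the assumptions of [1].

We use Schulz's normal form [15] (see also [16]). For a function of finite type, there exist orthonormal coordinates and even integers $m_1,\dots,m_n\ge2$ with the following property. Put
$$W_\tau=\operatorname{diag}(\tau^{1/m_1},\dots,\tau^{1/m_n}),\qquad f_\tau(z)=f(W_\tau z)/\tau.$$
As $\tau\to0$, the functions $f_\tau$ converge, with all derivatives and uniformly on compact sets, to a convex polynomial $P$ such that $P(W_\tau z)=\tau P(z)$ and $P(z)>0$ for $z\ne0$. In particular, $m_i$ is the order of $f$ along the $i$th axis.

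From now on, $p=2$, $\tau_k=f(x_k)$, and $L_k=\ln(\tau_0/\tau_k)$. The letters $c,C$ denote positive constants independent of $k$.

**Lemma 4.** *Let $f$ be of finite type and $m\ge\max m_i$. Uniformly in $0<\tau\le\tau_0$, the sets $\{f_\tau\le1\}$ are bounded, and each derivative of $f_\tau$ is bounded on every ball. In particular, $\|x\|\le C\tau^{1/m}$ if $f(x)=\tau$.*

*Suppose that $f(x)=\tau$ and that $s$ minimizes $T(x,\cdot)$ over a convex set containing $0$ and $-\lambda x$, where $\lambda>0$. Then the predicted decrease $d$ satisfies*
$$d\ge c\tau\min\{\lambda,1\},\qquad d\ge\tfrac12(f''(x)s,s).\tag{14}$$

**Proof.** Choose a sphere centered at $0$ on which $P>2$. For small $\tau$, we have $f_\tau>1$ on it, so it encloses $\{f_\tau\le1\}$ by convexity. The derivative bounds for small $\tau$ follow from the convergence to $P$. The remaining values of $\tau$ form a compact interval.

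Consequently, $(f''(x)x,x)\le C\tau$, where we may take $C\ge1$. Convexity gives $(f'(x),x)\ge\tau$. Comparison with the step $-\min\{\lambda,1/C\}\,x$ proves the first inequality in (14). Optimality of $s$ on the segment $[0,s]$ gives $(f'(x),s)+(f''(x)s,s)\le0$, which proves the second. ∎

**Theorem 2.** *Let $f$ be of finite type, and suppose that $m(h)$ is the same for all nonzero $h\in\operatorname{Ker}f''(x^*)$. Consider an admissible process with $p=2$ and $q=\infty$ whose accepted steps satisfy $\rho_k\ge\eta_0$ for a fixed $\eta_0>0$. Then the process converges linearly for any $x_0$ and $\Delta_0$. In particular, this is true if $\dim\operatorname{Ker}f''(x^*)\le1$.*

**Proof.** Let $m\ge4$ be the common order, with $m=4$ if the kernel is trivial. Then $m_i\in\{2,m\}$. Write $z=(a,b)$, where $a$ consists of the coordinates of order 2. By weighted homogeneity,
$$P(a,b)=P_2(a)+(a,Q(b))+P_m(b),$$
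where $P_2$ is a positive definite quadratic form and $Q$ is homogeneous of degree $m/2\ge2$. Divide $P(\pm\lambda a,\cdot)-P_2(\lambda a)$ by $\lambda$ and let $\lambda\to+\infty$. This shows that both functions $\pm(a,Q(\cdot))$ are convex. Hence $Q=0$.

Put $\xi_k=\Delta_k/\tau_k^{1/m}$ and $\Pi_k=d_k/\tau_k$. By Lemma 4,
$$\Pi_k\ge c\min\{\xi_k,1\}.\tag{15}$$
We claim that there is $\xi_*>0$ such that $\xi_k\le\xi_*$ implies $\rho_k\ge\eta$. Omit the index $k$, suppose that $\xi\le1$, and write $\sigma=W_\tau^{-1}s=(\sigma_a,\sigma_b)$. Then $\|\sigma_b\|\le\xi$.

For small $\tau$, the $aa$-block of $f_\tau''$ is uniformly positive definite on $\{f_\tau\le1\}$. The triangle inequality for the Hessian seminorm, together with (14) and (15), yields
$$\|\sigma\|^2\le C(\Pi+\xi^2)\le C\Pi.$$
The gradient of $f_\tau$ is bounded on this set, so $\Pi\le C\|\sigma\|$. Thus $\sigma$ is bounded. Since $P'''$ involves only the variables $b$, Taylor's formula gives
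$$|1-\rho|\,\Pi\le C\|\sigma_b\|^3+o(1)\|\sigma\|^3\le(C\xi+o(1))\,\Pi,\qquad\tau\to0.$$
This proves the claim for $\tau$ below some fixed positive number. For larger $\tau$, we have $\|\sigma\|\le C\xi$, and therefore $|1-\rho|\le C\xi^2$ by (15). The claim follows.

Since $\tau_k$ is nonincreasing, (B) and (C) now give $\xi_k\ge\min\{\xi_0,\xi_*/\gamma\}$ for all $k$. Let $S$ be the number of accepted steps among the first $k$. By (15), $L_k\ge cS$. Furthermore,
$$c\tau_k^{1/m}\le\Delta_k\le\Delta_0\gamma^S\gamma_0^{-(k-S)},$$
so $k\le C(S+L_k+1)$. Hence $L_k\ge ck-C$, and $\|x_k\|\le C\tau_k^{1/m}$ completes the proof. ∎

**Remark 2.** The polynomial in Theorem 1 has a two-dimensional kernel and the two orders $D$ and $M$, which is the first case not covered by Theorem 2.

If the condition on the orders is dropped from Theorem 2, a power rate still holds. Indeed, (14) gives $d_k\ge c\tau_k\min\{\Delta_k,1\}$, while the model error is $O(\Delta_k^3)$ for $\Delta_k\le1$. Hence $\Delta_k\ge c\tau_k^{1/2}$, and each accepted step reduces $\tau_k$ by at least $c\tau_k^{3/2}$. The same counting gives $\tau_k=O(k^{-2})$ (cf. [12]) and $\|x_k\|=O(k^{-2/m})$ with $m=\max m_i$. Thus, for this method, the power law in (7) cannot be replaced by a slower type of decay.

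To obtain a linear rate for all orders of vanishing, we let the trust region change its shape. Fix $\eta\in(0,1)$ and a positive definite matrix $B_0$. Let $s_k$ minimize the quadratic model $T(x_k,s)$ subject to $(B_ks,s)\le1$, put $y_k=f'(x_k+s_k)-f'(x_k)$, and set
$$\begin{aligned}
&x_{k+1}=x_k+s_k, && B_{k+1}=\tfrac14B_k &&\text{if }\rho_k\ge\eta,\\
&x_{k+1}=x_k, && B_{k+1}=B_k+\frac{3\,y_ky_k^{\mathsf T}}{(B_k^{-1}y_k,y_k)} &&\text{if }\rho_k<\eta.
\end{aligned}\tag{16}$$
After a success, the region is doubled. After a failure, it is halved in one direction only. The second update is a space dilation of Shor's type [17]. The proof below compares a trace with a determinant, an idea that goes back to Powell [18].

**Theorem 3.** *For every convex function of finite type, and in particular for every convex analytic function on $\mathbb R^n$ with a unique minimizer, scheme (16) is well defined and converges linearly for any $x_0$ and $B_0\succ0$. Rejected steps are counted as iterations.*

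**Proof.** Write $W_k=W_{\tau_k}$ and
$$b_k=\bigl(1+\operatorname{tr}(W_kB_kW_k)\bigr)^{1/2}.$$
By Lemma 4, $(B_kx_k,x_k)\le Cb_k^2$, and therefore
$$d_k\ge c\tau_k/b_k.\tag{17}$$
After an accepted step, the diagonal entries of $W_k$ decrease. Hence
$$\tau_{k+1}\le(1-c/b_k)\tau_k,\qquad b_{k+1}\le1+b_k/2.\tag{18}$$

For a rejected step, consider the convex function $E(h)=f(x_k+h)-f(x_k)-(f'(x_k),h)$. We have $E'(s_k)=y_k$ and
$$E(s_k)\ge(1-\eta)d_k\ge c\tau_k/b_k.$$
In particular, $y_k\ne0$, so the update is defined. By Lemma 4, $E(W_kz)\le C\tau_k\|z\|^2$ for $\|z\|\le1$. Thus $E(W_kz)\le E(s_k)$ whenever $\|z\|\le cb_k^{-1/2}$. For these $z$, convexity gives
$$(y_k,W_kz)\le(y_k,s_k)\le(B_k^{-1}y_k,y_k)^{1/2}.$$
Maximizing over $z$ yields $\|W_ky_k\|^2\le Cb_k(B_k^{-1}y_k,y_k)$. It follows from (16) that $b_{k+1}^2\le b_k^2+Cb_k$, and so
$$b_{k+1}\le b_k+C.\tag{19}$$

Let $\mathcal S$ be the set of accepted steps among the first $k\ge1$, and let $S=|\mathcal S|$. Summing (18) and (19), we obtain $b_k\le Ck$ and $\sum_{i\in\mathcal S}b_i\le Ck$. By (18) and the Cauchy–Schwarz inequality,
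$$L_k\ge c\sum_{i\in\mathcal S}b_i^{-1}\ge cS^2/k.\tag{20}$$

A rejection multiplies $\det B_k$ by $4$, and an acceptance divides it by $4^n$. Since all $m_i\ge2$,
$$4^{k-(n+1)S}\det B_0=\det B_k\le b_k^{2n}(\det W_k)^{-2}\le Ck^{2n}e^{nL_k}.$$
Taking logarithms and using (20), we find that
$$k\le C\bigl(\sqrt{kL_k}+L_k+\ln k+1\bigr).$$
Hence $L_k\ge ck$ for all large $k$. Lemma 4 now gives $\|x_k-x^*\|\le Ce^{-ck}$. ∎

**Remark 3.** A linear rate in function value is also attained by the ellipsoid method. Scheme (16) attains it with Newton trust-region steps and keeps quadratic convergence when $f''(x^*)\succ0$. Indeed, in that case $s_k\to0$, and $\rho_k\to1$ by (14). Hence $B_k\to0$, and the full Newton step is eventually feasible and accepted at every iteration.
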